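# Indecision and the Expressiveness of Transitive Ensemble Models of Belief

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of sets of probability distributions orders one sentence ahead of another when some one of its sets does so unanimously. Snow used such an ensemble to represent ignorance, and showed that its orderings remain transitive whatever the evidence. This paper asks what other ensembles have that property. Suppose that a finite domain has at least five atoms, that the orderings are always transitive, that evidence can overturn any ordering of nonempty exclusive sentences, and that a further Bayes factor of $B$ settles any open comparison. Then, to within a Bayes factor of $B^C$, comparisons other than that of a sentence with its negation follow a single prior updated with a fixed power of the likelihood, or else the limiting rule which compares greatest weighted likelihoods. The constant $C$ is absolute. Every power is approximated by finite ensembles with $B$ arbitrarily near one, while at $B=1$ a finite ensemble must use the first power. Neither the requirement of five atoms nor the exception for negations can be dropped.

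## 1. INTRODUCTION

A probability distribution, revised by Bayes' formula, orders the sentences of a domain transitively whatever evidence arrives. So does a set of distributions, if orderings are asserted only when its members agree. Snow (1994a) found a third model with this property. His believer keeps several sets, and asserts an ordering when any one set is unanimous for it. For the sets he chose, the comparison of two exclusive sentences depends only on the greatest likelihood in each (see also Snow, 1994b). Ignorance can then be overcome by evidence whose strength need not grow with the domain.

Collections of sets have since been used to represent preferences which need not be transitive (Lehrer and Teper, 2011; Nishimura and Ok, 2016; Hara, Ok and Riella, 2019). If transitivity is required among all gambles, then the acceptable gambles form a convex cone, and a finite collection does nothing that one set could not do. Transitivity among sentences, given one piece of evidence, is much weaker: even a complete qualitative probability may agree with no distribution (Kraft, Pratt and Seidenberg, 1959). Snow's property, transitivity among sentences under *all* evidence, lies between the two.

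What does that property allow? A single distribution combines the support for atoms by adding, and Snow's ensemble does so by maximizing. One may interpolate by raising likelihoods to a power, as in Grether's (1980) model of updating. We show that these are the only possibilities, up to an error governed by the ensemble's own indecision. The result assumes five or more atoms and orderings which respond to evidence, and it excepts the comparison of a sentence with its negation. It assumes no symmetry among the atoms, no convexity, and no limit on the number of sets. The error bound depends neither on the number of atoms nor on the power.

The closest mathematical antecedents characterize $\ell_p$ spaces. Bohnenblust (1940) showed that a monotone, homogeneous, symmetric and exactly associative operation, suitably normalized, is a power sum or a maximum (see Gardner, Hug and Weil, 2013, Proposition 3.1). Zippin (1966) showed that a perfectly homogeneous basis of an infinite-dimensional Banach space is equivalent to that of $\ell_p$ or $c_0$, and Albiac and Leránoz (2009) extended this to quasi-Banach spaces. We borrow Zippin's device of comparing arbitrary vectors with constant ones. Here, however, the domain is finite, no norm is given, and the error must vanish with the indecision, uniformly over all powers. This calls for a stable form of Bohnenblust's theorem, which is proved in section 5. Chambers and Echenique (2025) obtain approximate representations in the same spirit for other axioms of decision theory.

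## 2. NOTATION AND ASSUMPTIONS ABOUT INDECISION

Let $X$ be a finite set of $N$ exclusive and exhaustive atoms. Sentences are subsets of $X$. Evidence $e$ is specified by its likelihoods $L(s)=p(e\mid s)$, which are strictly positive throughout this paper. Only their ratios matter, so any positive vector may serve as $L$. Constant likelihoods represent *nil* evidence.

**Definition.** An *ensemble* is a nonempty collection of nonempty sets of probability distributions on $X$. It is *finite* if it has finitely many sets. A set *endorses* $f\in\mathbb R^X$ if $p\cdot f\ge0$ for all its members $p$. The *cone* $K$ of the ensemble consists of the vectors endorsed by at least one set.

Following Snow, we write

$$S>e>T$$

when some set has $p(S\mid e)\ge p(T\mid e)$ for all its members. Equivalently, the vector equal to $L$ on $S\setminus T$, to $-L$ on $T\setminus S$, and to zero elsewhere belongs to $K$. We write $S\ ?e?\ T$ when neither ordering is asserted.

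The assumptions are as follows. In E2 and E3, $S$ and $T$ are any nonempty exclusive sentences, and $e$ is any evidence.

**E1.** (Transitivity) For all evidence $e$ and all sentences, $S>e>T$ and $T>e>U$ imply $S>e>U$.

**E2.** (Responsiveness) If the likelihoods on $T$ are multiplied by a sufficiently large factor, then $S$ is not ordered ahead of $T$.

**E3.** (Indecision at most $B$, where $B\ge1$) If $S\ ?e?\ T$, then $S$ is ordered ahead of $T$ once the likelihoods on $S$ are multiplied by $B$.

## 3. COMMENTARY ON THE ASSUMPTIONS

In any ensemble, atoms common to both sides of a comparison cancel. An ordering of exclusive sentences also survives when its favored side gains atoms or likelihood. Assumption E1 supplies the remaining ingredient of what Snow calls a partial qualitative probability.

For a finite ensemble, E2 says only that no set assigns probability zero to some atom in all of its distributions.

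Assumption E3 measures how much further evidence closes an open question. The case $B=1$ is that of complete orderings. Snow's ensemble asserts $S>e>T$, for nonempty exclusive sentences, exactly when

$$\max_S L\ge k\max_T L,$$

where $k=(1-\pi)/\pi>1$. It satisfies E1 (Snow, 1994a, Theorem 4), E2, and E3 with $B=k^2$.

Without E1, ensembles can express almost anything. The following standard duality fact makes this precise, and will supply our examples.

**Lemma 1.** Suppose $K\subseteq\mathbb R^X$ contains zero, is preserved by positive scaling and by raising coordinates, and contains no strictly negative vector. Then $K$ is the cone of an ensemble. If $K$ is a finite union of polyhedral cones, then the ensemble may be taken to consist of finitely many polytopes.

**Proof.** Write $K$ as a union of polyhedral cones $Q$, using rays in the general case. By Farkas' lemma, the dual of $\{p\ge0:p\cdot f\ge0\text{ for all }f\in Q\}$ is $Q+\mathbb R_+^X$. This lies in $K$, so it is not the whole space. The distributions satisfying these inequalities therefore form a nonempty polytope, which endorses exactly $Q+\mathbb R_+^X$. //

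## 4. TEMPERED REPRESENTATION

**Definition.** Given weights $w_s>0$ and a *temperature* $\tau\ge0$, the *score* of a nonempty sentence in light of $e$ is

$$M(S)=\Big(\sum_{s\in S}(w_sL(s))^{1/\tau}\Big)^{\tau}\quad(\tau>0),\qquad M(S)=\max_{s\in S}w_sL(s)\quad(\tau=0).$$

For $\tau>0$, scores order sentences as does the posterior obtained from a prior proportional to $w^{1/\tau}$ and the likelihoods $L^{1/\tau}$. Temperature one is ordinary Bayesian revision. Snow's rule uses temperature zero and equal weights.

It is convenient to take logarithms. For a list of real numbers, put

$$\Lambda_\tau(a_1,\dots,a_n)=\tau\log\sum_i\exp(a_i/\tau),\qquad \Lambda_0=\max.$$

Then $\log M(S)$ is $\Lambda_\tau$ applied to the numbers $\log(w_sL(s))$, $s\in S$.

## 5. A NEARLY ASSOCIATIVE OPERATION IS NEARLY A TEMPERED SUM

**Lemma 2.** Let $\varepsilon>0$. Let $\oplus$ be a commutative operation on $\mathbb R$, nondecreasing in each argument, such that for all $a,b,c,t$,

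$$(a+t)\oplus(b+t)=(a\oplus b)+t,\qquad a\oplus b\ge\max(a,b),$$

$$|(a\oplus b)\oplus c-a\oplus(b\oplus c)|\le\varepsilon.$$

Put $\kappa=0\oplus0$ and $\tau=\kappa/\log2$. Then $|a\oplus b-\Lambda_\tau(a,b)|\le200\varepsilon$ for all $a,b$.

**Proof.** Changing each argument of $\oplus$ by at most $t$ changes its value by at most $t$. In particular, $\oplus$ is continuous. If $\kappa=0$, then $a\oplus b=\max(a,b)$, so suppose $\kappa>0$.

**Diminishing gains.** Let $\beta$ be the limit of $0\oplus t$ as $t\to-\infty$. Then $(0\oplus t)\oplus t$ tends to $2\beta$, and $0\oplus(t\oplus t)$ tends to $\beta$. Hence $\beta\le\varepsilon$.

Let $a\le a'$ and $b\le b'$, and put $G=a\oplus b'-a\oplus b$. By continuity, there is a $z$ with $z\oplus a=a'+2\varepsilon$. Then

$$a'\oplus b'\le z\oplus(a\oplus b')+\varepsilon\le z\oplus(a\oplus b)+G+\varepsilon\le a'\oplus b+G+4\varepsilon.\tag{1}$$

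**Contraction.** We claim that whenever $a,a'\le b+\kappa$,

$$|a'\oplus b-a\oplus b|\le\tfrac23|a'-a|+5\varepsilon.\tag{2}$$

Take $\eta=a'-a\ge0$ and $b'=b+\eta$, and now put $G=a'\oplus b'-a'\oplus b$. Pass from $(b\oplus b)\oplus b$ to $(b'\oplus b')\oplus b'$ by raising the outer argument three times, regrouping twice in between. The total increase is $\eta$. At the three raises, the other argument is $b\oplus b$, $b\oplus b'$ and $b'\oplus b'$, each of which is at least $a'$. By (1),

$$\eta\le3(G+4\varepsilon)+2\varepsilon.$$

Since $a'\oplus b'=(a\oplus b)+\eta$, the left side of (2) equals $\eta-G$. The claim follows.

**Addition.** Adjoin $-\infty$ as an identity for $\oplus$. Define $\ell(0)=-\infty$ and

$$\ell(2^j+r)=j\kappa\oplus\ell(r)\qquad(0\le r<2^j).$$

By induction, $j\kappa\le\ell(n)\le(j+1)\kappa$ for $2^j\le n<2^{j+1}$, the function $\ell$ is nondecreasing, and $\ell(2n)=\ell(n)+\kappa$. We show by induction on $n+n'$ that

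$$\ell(n)\oplus\ell(n')\text{ is within }24\varepsilon\text{ of }\ell(n+n').\tag{3}$$

The two are equal if either integer is zero. Otherwise, let $n=2^j+r\ge n'\ge1$, with $0\le r<2^j$.

Suppose $n'<2^j$. One regrouping gives $j\kappa\oplus(\ell(r)\oplus\ell(n'))$. Both $\ell(r)\oplus\ell(n')$ and $\ell(r+n')$ are at most $(j+1)\kappa$. By induction and (2), replacing the first by the second costs at most $21\varepsilon$. The result is $\ell(n+n')$ if $r+n'<2^j$, and otherwise it becomes $\ell(n+n')$ after one more regrouping.

Suppose instead that $n'=2^j+r'$, with $0\le r'\le r$. Three regroupings give $(j+1)\kappa\oplus(\ell(r)\oplus\ell(r'))$. Replacing the inner term by $\ell(r+r')$ costs at most $21\varepsilon$ and gives $\ell(n+n')$. This proves (3).

**Multiplication.** For positive integers, induction on $m$ gives

$$|\ell(mn)-\ell(m)-\ell(n)|\le87\varepsilon.\tag{4}$$

There is no error when $m$ is a power of two. If $m=2^j+r$ with $0<r<2^j$, then

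$$\ell(m)+\ell(n)=\ell(2^jn)\oplus(\ell(r)+\ell(n)).$$

Both $\ell(r)+\ell(n)$ and $\ell(rn)$ are at most $\ell(2^jn)$. By (2) and (3), the error is at most $(\tfrac23\cdot87+5+24)\varepsilon=87\varepsilon$.

Finally, let $Z=\sup_{n\ge1}|\ell(n)-\tau\log n|$, which is at most $\kappa$. Taking $m=n$ in (4) gives $2Z\le Z+87\varepsilon$. By (3), the error in the lemma is at most $2Z+24\varepsilon\le198\varepsilon$ when $a=\tau\log n$ and $b=\tau\log n'$. The differences of such pairs are dense in $\mathbb R$, so translation and continuity complete the proof. //

## 6. MEASURING SENTENCES IN AN ENSEMBLE

Assume E1–E3 and $N\ge5$, and fix any $\delta>\log B$. We write $a\approx b$ for $|a-b|=O(\delta)$. All implied constants are absolute, and every chain of such estimates below has absolutely bounded length.

A *profile* is a nonempty set of atoms together with a log-likelihood for each. Profiles are *disjoint* if they share no atoms, and then $xy$ denotes their union. The profile $x+c$ has each entry raised by $c$, and $s[a]$ is the profile with the single atom $s$ and entry $a$. For disjoint profiles, $x\succeq y$ means that the first sentence is ordered ahead of the second under these likelihoods. Likelihoods of other atoms are irrelevant.

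Cancellation of common atoms and E1 give an exact rule of substitution. For pairwise disjoint $x,y,z,u$, where $u$ may be absent,

$$y\succeq x\ \text{ and }\ xu\succeq z\quad\text{imply}\quad yu\succeq z.\tag{5}$$

For disjoint profiles, define

$$d(x,y)=\sup\{c:x\succeq y+c\}.$$

The ordering holds for all smaller $c$ and fails for all larger $c$. By E2, $d(x,y)<\infty$. If $c>d(y,x)$, then either $x+c\succeq y$ or these two profiles are unordered. By E3, in both cases $x+c+\delta\succeq y$. Thus $d$ is finite, and

$$d(x,y)+d(y,x)\ge-\delta.$$

For pairwise disjoint $x,y,z$, E1 gives both $d(x,z)\ge d(x,y)+d(y,z)$ and $d(y,z)\ge d(y,x)+d(x,z)$. These three inequalities imply

$$d(x,z)\approx d(x,y)+d(y,z),\qquad d(x,y)\approx-d(y,x).\tag{6}$$

Fix an atom $o$. Put $w_o=1$, and $\log w_s=d(s[0],o[0])$ for $s\ne o$. **From now on, the entry of a profile at $s$ is $\log(w_sL(s))$.** In these coordinates, (6) gives $d(s[a],t[b])\approx a-b$ for distinct atoms.

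For a profile $x$ with at most $N-2$ atoms, define its *value* $v(x)$ to be the greatest $d(x,z[0])$ over atoms $z$ outside $x$. By (6), every such $z$ gives $v(x)\approx d(x,z[0])$. The value is nondecreasing in the entries, and

$$v(x+c)=v(x)+c,\qquad v(s[a])\approx a,\qquad v(x)\ge\max x-O(\delta).$$

If disjoint profiles $x,y$ leave some atom unused, then (6) gives

$$d(x,y)\approx v(x)-v(y).\tag{7}$$

The next lemma is the source of independence from $N$: errors do not add when many parts of a profile are replaced at once.

**Lemma 3.** Suppose $x_1,\dots,x_r,y_1,\dots,y_r,u$ are pairwise disjoint and leave some atom unused ($u$ may be absent). If $|v(x_j)-v(y_j)|\le\eta$ for all $j$, then

$$|v(x_1\cdots x_ru)-v(y_1\cdots y_ru)|\le\eta+O(\delta),$$

with a constant independent of $r$.

**Proof.** By (7), there is one positive $\eta'=\eta+O(\delta)$ such that $y_j+\eta'\succeq x_j$ for all $j$. Let $z$ be an unused atom, and suppose $x_1\cdots x_ru\succeq z[c]$. Applying (5) $r$ times, and then raising $u$, gives $(y_1\cdots y_ru)+\eta'\succeq z[c]$. Take the supremum over $c$. The other direction is symmetric. //

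For a list $A$ of at most $N-2$ numbers, let $F(A)$ be the greatest value of any profile obtained by placing its entries on distinct atoms. Then $F$ is symmetric and nondecreasing, and commutes with adding a constant. Hence changing every entry by at most $t$ changes $F$ by at most $t$.

**Lemma 4.**

(i) If $x$ has at most $\max(2,N/3)$ atoms and its list of entries is $A$, then $v(x)\approx F(A)$.

(ii) If the lists $A_1,\dots,A_r$ have total length at most $N/3$, then
$$F(A_1\cdots A_r)\approx F(F(A_1),\dots,F(A_r)).$$

(iii) There is a $\tau_0\ge0$ such that, for disjoint $x,y$ with at most $N-2$ atoms in all,
$$v(xy)\approx\Lambda_{\tau_0}(v(x),v(y)).$$

**Proof.** (i) Given two placements of at most $N/3$ entries, choose a third which is disjoint from both, and apply Lemma 3 twice. For two entries, any placement can be changed into any other by at most three moves of one entry to a vacant atom. Lemma 3 applies to each move.

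(ii) Place the lists on disjoint atoms, and place the numbers $F(A_j)$ on $r$ other atoms. At most $2N/3$ atoms are used. Apply (i) and Lemma 3.

(iii) Define $a\oplus b=\max(a,b,F(a,b))$, so that $a\oplus b\approx F(a,b)$. There are two atoms $z,z'$ outside $xy$. Replace $x$ by $z[v(x)]$. Then replace $y$ by $s[v(y)]$, where $s$ is an atom vacated by $x$. Both replacements leave $z'$ unused, so Lemma 3 and (i) give

$$v(xy)\approx v(x)\oplus v(y).$$

Since $3\le N-2$, we may apply this to a profile with three entries $a,b,c$, split in two ways. It follows that $(a\oplus b)\oplus c\approx a\oplus(b\oplus c)$. Lemma 2 now applies, with $\varepsilon=O(\delta)$ and $\tau_0=(0\oplus0)/\log2$. //

## 7. MODELS OF THE ASSUMPTIONS ARE NEARLY TEMPERED

**Theorem 1.** There is an absolute constant $C$ with the following property. Suppose an ensemble on $N\ge5$ atoms satisfies E1–E3. Then there are weights $w_s>0$ and a temperature $\tau\ge0$ such that, for all evidence $e$ and all nonempty exclusive $S,T$ with $S\cup T\ne X$,

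$$M(S)>B^C M(T)\quad\text{implies}\quad S>e>T\ \text{ and not }\ T>e>S.$$

For overlapping sentences, neither of which implies the other, the theorem applies to $S\setminus T$ and $T\setminus S$.

**Proof.** We shall find $\tau$ such that

$$v(x)\approx\Lambda_\tau(x)\tag{8}$$

for every profile with at most $N-2$ atoms. For $N=5$, take $\tau=\tau_0$ and apply Lemma 4(iii) at most twice. Suppose $N\ge6$, and put $J=\lfloor\log_2(N/3)\rfloor\ge1$.

**Choice of temperature.** For $0\le j\le J$, let $\mu_j$ be the value of $F$ on a list of $2^j$ zeros. By Lemma 4(ii), there is an $\eta=O(\delta)$ such that

$$|\mu_{i+j}-\mu_i-\mu_j|\le\eta\qquad(i+j\le J).$$

The numbers $b_j=\mu_j-j\mu_J/J$ satisfy the same inequalities, and $b_J=0$. Let $Z=\max_j|b_j|$. Since $|b_j+b_{J-j}|\le\eta$, some $j\le J/2$ has $|b_j|\ge Z-\eta$. Doubling that index gives $2(Z-\eta)\le Z+\eta$, so $Z\le3\eta$.

Set $\tau=\max(\mu_J,0)/(J\log2)$. Because $\mu_J\ge-O(\delta)$,

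$$\mu_j\approx j\tau\log2\qquad(0\le j\le J).\tag{9}$$

Taking $j=1$ shows that $\tau\approx\tau_0$. The derivative of $\Lambda_\tau(a,b)$ with respect to $\tau$ is the entropy of a two-point distribution, and so lies between $0$ and $\log2$. Hence Lemma 4(iii) also holds with $\tau$ in place of $\tau_0$. In particular, for lists of total length at most $2^J$,

$$F(AA')\approx\Lambda_\tau(F(A),F(A')).\tag{10}$$

Write $\operatorname{err}(A)=F(A)-\Lambda_\tau(A)$. We claim that $\operatorname{err}(A)\approx0$ for all lists of length at most $2^{J-1}$.

If $\tau=0$, raise all entries to their maximum and pad the list to length $2^J$. Then (9) and (10) give $F(A)\le\max A+O(\delta)$. The reverse inequality is already known, so the claim holds.

Suppose $\tau>0$. Call $\exp(a/\tau)$ the *mass* of an entry $a$. If $A$ holds the fraction $p$ of the total mass of $AA'$, then (10) and the convexity of $\Lambda_\tau$ give

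$$\operatorname{err}(AA')\ge p\operatorname{err}(A)+(1-p)\operatorname{err}(A')-O(\delta).\tag{11}$$

**Constant lists.** The error of a constant list depends only on its length $m\le2^J$. By (9), it is $O(\delta)$ when $m$ is a power of two. Let $-Z$ be the least of these errors and zero.

If $m=2^j+r$ with $0<r<2^j$, split off the first $2^j$ entries. By (11), the error is at least $-Z/2-O(\delta)$. Thus $Z\le Z/2+O(\delta)$, and $Z=O(\delta)$.

For an upper bound, pad the same list to length $2^{j+1}$. The original entries hold more than half of the mass, so (11) and the lower bound show that their error is at most $O(\delta)$.

**Commensurable lists.** Call a list *commensurable* if its masses are $m_iq$, where $q>0$ and the $m_i$ are positive integers with sum at most $2^J$. Divide a constant list with masses $q$ into blocks of sizes $m_i$. Lemma 4(ii) and the preceding step show that every commensurable list has error $O(\delta)$.

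**Arbitrary lists.** Now let $-Z$ be the infimum of zero and the errors of all lists of length at most $2^{J-1}$. It is finite, because $F(A)\ge\max A-O(\delta)$ and $\Lambda_\tau(A)\le\max A+\tau\log N$. Let $A$ have length $n\le2^{J-1}$. By translation, suppose that its total mass is one.

Split each mass into the largest possible multiple of $1/(2n)$ and a remainder. Let $A'$ be the list with the nonzero multiples as its masses, and $A''$ the list with the nonzero remainders. Then $A''$ has length at most $n$ and mass less than $1/2$, and $A'$ is commensurable. If $A''$ is empty, the preceding step applies to $A$.

Otherwise, group together the parts which came from the same entry. Lemma 4(ii) and (10) give $F(A'A'')\approx F(A)$. These lists have equal total mass, so (11) gives

$$\operatorname{err}(A)\ge-Z/2-O(\delta).$$

Once more, $Z=O(\delta)$.

For the upper bound, take instead a list $A'$ whose masses raise those of $A$ to the next strictly larger multiples of $1/n$. Its total mass is at most one. The raised masses form a commensurable list, so grouping in pairs gives $\operatorname{err}(AA')\approx0$. Since $A$ holds at least half of the mass, (11) and the lower bound for $A'$ give $\operatorname{err}(A)\le O(\delta)$. The claim is proved.

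**Conclusion.** As $2^{J-1}>N/12$, every profile with at most $N-2$ atoms splits into at most twelve profiles to which the claim and Lemma 4(i) apply. At most eleven uses of Lemma 4(iii) then give (8). By (7), there is an absolute $C$ such that

$$|d(x,y)-\Lambda_\tau(x)+\Lambda_\tau(y)|\le C\delta$$

whenever $x$ and $y$ are disjoint and leave an atom unused. The definitions of $w$ and $\tau$ did not involve $\delta$, so we may let $\delta$ decrease to $\log B$. For the profiles of $S$ and $T$, the hypothesis of the theorem then gives $d(x,y)>0>d(y,x)$. //

No attempt has been made to optimize $C$. It cannot be less than $1/2$, since Snow's ensemble leaves two atoms unordered over a range of likelihood ratios whose endpoints differ by the factor $B=k^2$.

## 8. SOME CONSEQUENCES FOR COMPLETE ORDERINGS AND FOR IGNORANCE

When $B=1$, the error in Theorem 1 disappears. For finite ensembles the temperature is then determined as well.

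**Corollary 1.** Suppose a finite ensemble on $N\ge5$ atoms satisfies E1 and E2, and its orderings are always complete. Then there is a strictly positive prior $p$ such that, for all evidence and all nonempty exclusive $S,T$ with $S\cup T\ne X$,

$$S>e>T\quad\text{if and only if}\quad p(S\mid e)\ge p(T\mid e).$$

**Proof.** The cone of a finite ensemble is closed. By Theorem 1, these orderings are therefore asserted exactly when $M(S)\ge M(T)$. It remains to show that $\tau=1$. Consider three atoms $s,t,u$, with coordinates rescaled by their weights.

If $\tau=0$, equal weighted likelihoods give $\{t\}>e>\{s\}$ and $\{s\}>e>\{t,u\}$. By E1, $K$ contains a vector which is negative at $u$ and zero elsewhere. Then $s$ is ordered ahead of $u$ on all evidence, contrary to E2.

If $0<\tau<1$, then $K$ contains all the vectors

$$\big(a,\ b,\ -(a^{1/\tau}+b^{1/\tau})^\tau\big),\qquad a,b>0.$$

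By the strict Minkowski inequality, the sum of two non-proportional such vectors is outside $K$. No one set can endorse both, so infinitely many sets are needed. If $\tau>1$, the same argument applies to their negatives, with the reversed Minkowski inequality. //

Snow objected to a certain single set of priors because one atom needs a Bayes factor of at least $N-1$ to overcome the rest. In his ensemble a constant suffices. Theorem 1 determines what other rates of growth are available.

**Corollary 2.** Under the hypotheses of Theorem 1, suppose also that no two distinct atoms are ordered on nil evidence.

(i) Let $T$ have $n$ atoms, $1\le n\le N-2$, and let $s\notin T$. Give the atoms of $T$ likelihood one. The infimum of the likelihoods at which $s$ is ordered ahead of $T$ lies between $B^{-2C}n^\tau$ and $B^{2C}n^\tau$.

(ii) If some disjunction of $r$ atoms, $2\le r\le N-2$, is not ordered ahead of some other atom on nil evidence, then $\tau\le2C\log B/\log r$.

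**Proof.** By Theorem 1, any two weights differ by a factor of at most $B^C$. At likelihood one, the score of $n$ atoms is therefore within a factor $B^C$ of $n^\tau w_s$. A second application of the theorem gives (i), and gives $r^\tau\le B^{2C}$ in (ii). //

Thus, with $B$ fixed, the evidence needed against $n$ rivals follows a power law up to constant factors. It cannot, for example, be of order $\log n$ throughout arbitrarily large domains.

## 9. FINITE ENSEMBLES APPROXIMATE EVERY TEMPERATURE

Corollary 1 might suggest that temperatures other than zero and one belong only to infinite ensembles. Any positive amount of indecision removes that obstacle.

**Theorem 2.** For any finite domain, positive weights, temperature $\tau\ge0$ and $B>1$, there is a finite ensemble of polytopes satisfying E1–E3 such that, for all evidence and all nonempty exclusive $S,T$,

$$M(S)\ge\sqrt B\,M(T)\ \Longrightarrow\ S>e>T\ \Longrightarrow\ M(S)>M(T).\tag{12}$$

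**Proof.** Assumptions E2 and E3 follow from (12). By Lemma 1 we may rescale coordinates, so take all weights to be one. For $\tau=0$, use Snow's ensemble with $k=\sqrt B$.

For $\tau>0$, choose a rational $\rho>1$ with $\rho^{3\tau}\le\sqrt B$, and an irrational $\theta$ between $\rho$ and $\rho^2$. For $y>0$, let $\varphi(y)$ be the greatest integer power of $\rho$ not exceeding $y^{1/\tau}$, and put $\varphi(0)=0$. Writing $f^+$ and $f^-$ for the positive and negative parts of $f$, define

$$D(f)=\sum_s\varphi(f^+(s))-\theta\sum_s\varphi(f^-(s)),\qquad K=\{f:D(\lambda f)\ge0\text{ for all }\lambda>0\}.$$

By Lemma 1, $K$ is the cone of an ensemble. The bounds $y^{1/\tau}/\rho<\varphi(y)\le y^{1/\tau}$ give (12).

**Transitivity.** Fix $\lambda$, and put $m(S)=\sum_{s\in S}\varphi(\lambda L(s))$. The condition for $S>e>T$ at this $\lambda$ is

$$m(S)-m(T)\ge(\theta-1)\,m(T\setminus S).$$

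Add the corresponding condition for $T$ and $U$, and use $U\setminus S\subseteq(T\setminus S)\cup(U\setminus T)$.

**Closedness.** Let $f$ be a limit of members of $K$. For all but countably many $\lambda$, the function $D$ is continuous at $\lambda f$, so $D(\lambda f)\ge0$. Right continuity in $\lambda$ extends this to all $\lambda$.

**Finiteness.** For $f\ne0$, put $\|f\|=\max_s|f(s)|$. The ratio $D(f)/\varphi(\|f\|)$ has the form $\sum_s c_sr_s$, where each $c_s$ is $1$ or $-\theta$, each $r_s$ lies in the compact set $\{0,1,\rho^{-1},\rho^{-2},\dots\}$, and some $r_s=1$. Such a sum is never zero, because $\theta$ is irrational. By compactness, its absolute value is at least some $\eta>0$.

Choose a positive integer $i$ with $N\theta\rho^{1-i}<\eta$. Coordinates with $|f(s)|<\rho^{-i\tau}\|f\|$ can then be deleted without changing the sign of any $D(\lambda f)$.

For the remaining coordinates, put $y_s=\tau^{-1}\log_\rho|f(s)|$. Membership in $K$ depends only on their signs and on which integer vectors $(n_s)$ occur as $(\lfloor y_s+\omega\rfloor)$ for real $\omega$. Such a vector occurs exactly when

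$$y_t-y_s<n_t-n_s+1\quad\text{for all }s,t.$$

Since $|y_t-y_s|\le i$, membership in $K$ is constant on each cell of the finite arrangement of hyperplanes

$$f(s)=0,\qquad f(s)=\pm\rho^{j\tau}f(t)\quad(s\ne t,\ |j|\le i).$$

Being closed, $K$ is a finite union of closures of cells. These are polyhedral cones, and Lemma 1 applies. //

## 10. A NOTE ON THE RESTRICTIONS IN THEOREM 1

The proof of Theorem 1 used spare atoms. Two examples show that they are needed. Each has cone $K=\{f:\Phi(f)\ge0\}$, where $\Phi$ is odd, homogeneous, continuous, piecewise linear and strictly increasing in each coordinate. By Lemma 1, each comes from a finite ensemble. That ensemble satisfies E2, and E3 with $B=1$.

**Negations must be excepted.** Let $N\ge5$, fix an atom $t$ and a number $H>0$, and put

$$\Phi(f)=\sum_s f(s)+H\Big(\min_{s\ne t}f(s)\Big)^+-H\Big(\min_{s\ne t}(-f(s))\Big)^+.$$

The orderings agree with those of the uniform prior, except possibly between $t$ and its negation when $L(t)\ge\sum_{s\ne t}L(s)$. In that case, every other sentence containing $t$ is strictly ahead of both, and every remaining sentence is strictly behind both. Thus E1 holds however the pair is ordered.

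The other comparisons force equal weights and temperature one. Yet when the other atoms have likelihood one, $t$ needs likelihood $N-1+H$ to overcome its negation, and $H$ is arbitrary.

**Four atoms do not suffice.** Let $N=4$, and put

$$\Phi(f)=\sum_s f(s)+\max f^+-\max f^-.$$

Suppose E1 fails for $S,T,U$. The vectors $f,g,h$ for the comparisons $(S,T)$, $(T,U)$ and $(U,S)$ then sum to zero. All three have $\Phi\ge0$, and at least one has $\Phi>0$. Each atom lies in none or exactly two of their supports. So one vector, which we rename $f$, has at most two nonzero coordinates.

If $f\ge0$, then $-h\ge g$. Hence $\Phi(g)+\Phi(h)\le0$, strictly if $\Phi(f)>0$, which is a contradiction.

Otherwise, $f$ has entries $a,-b$ with $a\ge b>0$. If $g$ and $h$ each share one atom with $f$, then $-h$ is obtained from $g$ by moving one entry and raising it by $a-b$. The symmetry of $\Phi$ gives the same contradiction.

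In the remaining case, one of them, say $g$, is supported on the other two atoms. The possibility $g\ge0$ is excluded as before, so $g$ has entries $a',-b'$ with $a'\ge b'>0$. Then $\Phi(-h)=\Phi(a,-b,a',-b')\ge0$, strictly if $\Phi(f)$ or $\Phi(g)$ is positive. This too is a contradiction, so E1 holds.

If the conclusion of Theorem 1 held here, comparisons of single atoms would force equal weights. Two atoms with likelihoods $1$ and $b\le1$ tie with a third of likelihood $1+b/2$. We would therefore need $\tau>0$ and

$$(1+b^{1/\tau})^\tau=1+b/2\qquad(0<b\le1).$$

Taking $b=1$ gives $\tau<1$. The two sides then have different derivatives at zero.

## 11. CONCLUSIONS

Ensembles of sets can express nearly any monotone response to likelihood ratios. Transitivity under all evidence takes most of that freedom away. On five or more atoms, and apart from comparisons of a sentence with its negation, a responsive transitive ensemble is described by one weight for each atom and one temperature, to within a fixed power of its own indecision.

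Ordinary Bayesian revision and Snow's model of ignorance are the members of this family at temperatures one and zero. Finite ensembles approximate every member as closely as desired, but if they are required to settle every question, only temperature one remains.
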